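# The Bias of Random Features Built from Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic kernel PCA replaces an $n\times n$ kernel matrix $K$ by a random matrix with mean $K$. Random Fourier features make this matrix positive semidefinite (PSD), whereas column sampling, which is used for general kernels, does not. We ask whether a PSD estimator can be built for every normalized kernel by reading a few entries of $K$. We allow adaptive queries and unlimited computation, rank and variance. With $\binom m2$ entries, or with $m-1$ columns, the smallest $\gamma$ for which a PSD estimator has mean $K+\gamma I$ for all $K$ is exactly $(n-m)/(m-1)$, where $2\le m\le n$. When $m$ is at most a small constant times $n$ and the bias may take any form, its minimax spectral norm is $\Theta(n/m)$. This holds even for Gaussian kernel matrices of data in dimension $O(m)$. Under a column budget in the same range, uniform Nyström approximation has minimax bias up to a constant in every Schatten norm. Finally, on a family of well-conditioned random kernels, one column achieves asymptotically the same mean squared bias as the best use of $o(n^2)$ entries.

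## Introduction

Kernel PCA extracts nonlinear structure from the top eigensystems of a kernel matrix $K\in\mathbb R^{n\times n}$, which is too large to form when $n$ is large. Zhang et al. (2016) avoid forming it by running stochastic proximal gradient descent on low-rank random matrices $\xi$ with $\mathrm E[\xi]=K$.

Their constructions of $\xi$ are of two kinds. Feature constructions (Rahimi and Recht 2008; Kar and Karnick 2012) average outer products $\mathbf z\mathbf z^\top$, so each $\xi$ is itself a kernel matrix. They require the coordinates of the data and a kernel of special form. Sampling constructions require only a few columns of $K$ and apply to every kernel, but their output is in general indefinite, even after symmetrization. The Nyström method (Williams and Seeger 2001) turns the same columns into a PSD matrix, but it is biased.

It is natural to ask whether one can have everything at once: a PSD and unbiased estimate of an arbitrary kernel from a few evaluations. Our answer begins with the following observation:

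> A PSD estimator that reads few entries decomposes its mean into PSD matrices, each depending on few entries of $K$. It therefore certifies the positivity of its mean using only local information.

We determine how much such local certificates can achieve. If the mean must be $K+\gamma I$ for a fixed $\gamma$, we find the smallest feasible $\gamma$ for every budget of entries and columns (Theorem 1). In particular, exact unbiasedness requires reading the whole matrix with positive probability on some input. The proof extends the unbiasedness identity, by a differential argument, to matrices that are not PSD.

We then allow an arbitrary bias. Here the difficulty is that an estimator may place enormous weight on very unlikely observations, so it is not enough to analyze a typical run. We construct a quadratic test matrix whose conditional mean is PSD after *every* observation of a small fraction of the entries. It shows that one column is asymptotically optimal among all subquadratic budgets on a family of random kernels (Theorem 2). It also shows that, with at most a small constant fraction of the columns, no PSD estimator improves the worst-case bias of Nyström approximation by more than a constant factor (Theorem 3).

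## Related Work

We discuss kernel approximation first and estimation under sign constraints second.

### Kernel Approximation

Lower bounds on the number of kernel evaluations are known for supervised learning (Cesa-Bianchi, Mansour, and Shamir 2015), for ridge regression and clustering (Fernandez, Woodruff, and Yasuda 2019), and for spectral and eigenvector approximation (Bhattacharjee et al. 2023; Bhattacharjee, Musco, and Rutkowski 2026). These results concern the accuracy of a single output. They do not bound the bias, since one rescaled random entry already gives an unbiased, though indefinite, estimate. A lower bound on the bias is stronger: it implies the same bound on the expected error, and it persists however many independent outputs are averaged.

The closest result to Theorem 1 is geometric. Blekherman et al. (2022) prove that a matrix of trace $n$ whose $m\times m$ principal submatrices are all PSD has no eigenvalue below $-(n-m)/(m-1)$. Equality holds when the diagonal entries are $1$ and the others are $-1/(m-1)$. Both the constant and the extremal matrix of Theorem 1 appear in their work. That matrix settles the case of linear estimators based on a nonadaptively chosen principal submatrix. Our contribution is that adaptivity, nonlinearity and other query patterns give no improvement.

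### Nonnegative Unbiased Estimation

Jacob and Thiery (2015) study when a function of a mean has a nonnegative unbiased estimator. For Boolean inputs, Kaniewski, Lee, and de Wolf (2015) characterize nonnegative unbiased query algorithms through sums of nonnegative functions of few variables. Our decomposition (1) is the matrix form of their observation. Refuting such a decomposition by a test function with nonnegative conditional means is the standard duality for Sherali–Adams relaxations. The new ingredients here are the extension argument on a continuous domain and the construction of a test function for kernel matrices.

## Algorithm

This section fixes the access model, describes three simple PSD estimators and their costs, and states our main results on their optimality.

### Reformulation of Random Features

Let $\mathcal K_n$ be the set of $n\times n$ PSD matrices with unit diagonal. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$ for the spectral, Frobenius, nuclear and Schatten $p$-norms.

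An *estimator* is a Borel measurable randomized algorithm that adaptively reads off-diagonal entries of $K$ and returns a symmetric matrix $\xi$ with finite mean $\mathrm E_K[\xi]$. Let $Q$ be the set of unordered pairs that it reads. We call it a *$(k,q)$-estimator* if, almost surely, $Q$ is covered by $k$ columns and $q$ further pairs. We call it *PSD* if $\xi\succeq0$ almost surely.

PSD estimators and random features are interchangeable. A feature vector $\mathbf z$ gives $\xi=\mathbf z\mathbf z^\top$. Conversely, if $\mathbf g$ has independent random signs, then $\mathbf z=\xi^{1/2}\mathbf g$ satisfies $\mathrm E[\mathbf z\mathbf z^\top]=\mathrm E[\xi]$.

For a set $S$ of pairs, let $K_S$ be the corresponding entries. Fix the random seed, and suppose that the run on $K$ reads exactly $S$. The run on any $K'$ with $K'_S=K_S$ is then identical. Hence $f_S=\mathrm E_K[\xi\,\mathbb 1\{Q=S\}]$ depends only on $K_S$, and every PSD estimator satisfies

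$$
\mathrm E_K[\xi]=\sum_S f_S(K_S),\qquad f_S\succeq0, \tag{1}
$$

where $S$ ranges over the sets allowed by the budget.

For $n\ge2$ and $k+q\ge1$, we summarize the budget by

$$
m=\min\{n,\,k+h\},\qquad h=\max\Big\{j\ge1:\tbinom j2\le q\Big\}. \tag{2}
$$

Thus $m\ge2$, the budget suffices to read an $m\times m$ principal submatrix, and $m=\Theta(\min\{n,k+\sqrt q\})$.

### Three PSD Estimators

**1. A random principal submatrix.** Algorithm 1 selects each pair with probability $\frac{m(m-1)}{n(n-1)}$ and each index with probability $m/n$. Therefore

$$
\mathrm E_K[\xi]=K+\frac{n-m}{m-1}\,I. \tag{3}
$$

> **Algorithm 1** A PSD estimator with an exact ridge
>
> **Input:** Entry access to $K$ and an integer $2\le m\le n$
>
> 1. Draw a uniformly random $m$-element set $V\subseteq[n]$
> 2. Set $\xi_{ij}=\frac{n(n-1)}{m(m-1)}K_{ij}$ for $i,j\in V$, and $\xi_{ij}=0$ otherwise
> 3. **return** $\xi$

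**2. One column.** Draw $i\in[n]$ uniformly and let $\mathbf z=\sqrt n(\alpha I+\beta K)\mathbf e_i$. Then $\mathrm E[\mathbf z\mathbf z^\top]=(\alpha I+\beta K)^2$. For $\alpha=\beta=1/2$, the bias is $(K-I)^2/4$.

**3. Uniform Nyström approximation.** Draw $k$ indices independently and uniformly, and let $V$ be the set they form. Return $\xi=K_{*V}K_{VV}^\dagger K_{V*}$.

### Implementation Issues

After reading their entries, these estimators produce a factorization of $\xi$ in $O(m^3)$, $O(n)$ and $O(nk^2)$ operations, respectively.

The ridge in (3) can be removed within the method of Zhang et al. (2016), because shrinking the singular values of $K+\gamma I$ by $\lambda+\gamma$ gives the same matrix as shrinking those of $K$ by $\lambda$. It does, however, increase the trace of $\xi$ from $n$ to $n(1+\gamma)$.

### Theoretical Guarantee

Our first theorem shows that Algorithm 1 is exactly optimal.

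**Theorem 1** *Let $n\ge2$ and $k+q\ge1$, and define $m$ by (2). A PSD $(k,q)$-estimator satisfying $\mathrm E_K[\xi]=K+\gamma I$ for all $K\in\mathcal K_n$ exists if and only if*

$$
\gamma\ge\frac{n-m}{m-1}.
$$

Thus $k$ complete columns are worth no more than a principal submatrix of order $k+1$. For $n\ge3$, an estimator that always leaves even one pair unread needs $\gamma\ge1/(n-2)$.

Next we allow any bias and consider well-conditioned kernels. Let $\mathcal D_n$ be the set of symmetric matrices $W$ with zero diagonal, off-diagonal entries $\pm1/\sqrt n$, and $\|W\|\le4$. For $0<\tau\le1/4$, let

$$
\mathcal K_n^\tau=\{I+\tau W: W\in\mathcal D_n\}\subseteq\mathcal K_n .
$$

All eigenvalues of these matrices lie in $[1-4\tau,1+4\tau]$.

**Theorem 2** *Fix $0<\tau\le1/4$, and consider PSD estimators on $\mathcal K_n^\tau$.*

*(a) There is $c_\tau>0$ such that, for all large $n$, every such estimator reading at most $c_\tau n^2$ entries satisfies*

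$$
\max_{K\in\mathcal K_n^\tau}\|\mathrm E_K[\xi]-K\|_*\ge\frac{\tau^2n}{100}.
$$

*One column suffices to make this maximum at most $\tau^2n/4$.*

*(b) Let $n-1\le q_n=o(n^2)$. The infimum, over such estimators reading at most $q_n$ entries, of the average of $\|\mathrm E_K[\xi]-K\|_F^2/n$ over $\mathcal K_n^\tau$ converges to*

$$
\min_{a,b\in\mathbb R}\ \big[(a^2+b^2-1)^2+(2ab-\tau)^2+b^4\big]>0. \tag{4}
$$

*A one-column estimator attains this limit.*

A common way to remove bias is to perform an expensive computation with small probability and reweight its result; see, for example, Potapczynski et al. (2021). The following corollary covers this approach.

**Corollary 1** *Fix $0<\tau\le1/4$ and let $n$ be large. Suppose that a PSD estimator, with no cap on its queries, has nuclear-norm bias at most $\tau^2n/200$ throughout $\mathcal K_n^\tau$. Then some $K\in\mathcal K_n^\tau$ has*

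$$
\mathrm E_K\big[|Q|\operatorname{tr}\xi\big]\ge c_\tau\tau^2n^3/200 .
$$

If $\operatorname{tr}\xi=O(n)$, as is the case for random Fourier features, the expected number of evaluations is therefore $\Omega(n^2)$.

Finally, we determine the minimax bias over all normalized kernels.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $k+q\ge1$, and suppose that $m$ in (2) satisfies $m\le cn$. For every PSD $(k,q)$-estimator, there are $n$ points in dimension at most $Cm$, not necessarily distinct, whose Gaussian kernel matrix $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2)$ satisfies*

$$
\|\mathrm E_K[\xi]-K\|_{(p)}\ge c\,n\,m^{1/p-1}\qquad\text{for all }1\le p\le\infty .
$$

*This holds even if the estimator is defined only on Gaussian kernel matrices. Conversely, on all of $\mathcal K_n$, Algorithm 1 has spectral bias at most $2n/m$, and uniform Nyström approximation with $k$ columns has Schatten $p$-norm bias at most $n(k+1)^{1/p-1}$.*

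In this range, the minimax spectral bias is $\Theta(n/(k+\sqrt q))$. For $q=0$, Nyström approximation is optimal up to a constant in all Schatten norms simultaneously. Since the hard instances are Gaussian kernels, they have exact random Fourier features, but these features cannot be simulated from few kernel evaluations. All proofs are given in the supplementary material below.

## Conclusions

We have determined what positivity costs when a normalized kernel matrix is estimated from its entries. The smallest fixed ridge is exactly $(n-m)/(m-1)$, and the minimax spectral bias has order $n/m$ for $m\le cn$. The indefiniteness of the general-purpose estimator in stochastic kernel PCA therefore cannot be repaired by a better sampling scheme.

These bounds concern estimation of $K$ itself through its entries. They do not exclude features that use coordinates or additional structure, nor PSD estimators of other matrices with the same eigenvectors, such as $K^2$.

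## Supplementary Material

### Proof of Theorem 1

We would like to evaluate (1) at a matrix that is not PSD, although unbiasedness is assumed only on PSD inputs. The following lemma permits this. For $\Omega\subseteq\mathbb R^D$, let $\Omega_S$ be its projection onto the coordinates in $S$.

**Lemma 1** *Let $\Omega\subseteq\mathbb R^D$ be nonempty, open and convex. Let $\mathcal S$ be a family of subsets of $[D]$ that is closed under taking subsets. Suppose that smooth functions $g_S:\Omega_S\to\mathbb R$ satisfy $\sum_{S\in\mathcal S}g_S(x_S)=0$ for all $x\in\Omega$. Then the same identity holds at every $y\in\mathbb R^D$ such that $y_S\in\Omega_S$ for all $S\in\mathcal S$.*

*Proof.* We use two facts about an open convex set $U$. The second is an elementary case of the solvability theorem of Malgrange (1956).

First, a smooth function with $\partial_i g=0$ is a smooth function on the projection of $U$ that omits coordinate $i$, because the fibers are intervals.

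Second, $\partial_r g=u$ has a smooth solution for every smooth $u$. To see this, write $x=(x',x_r)$ and choose a smooth function $\sigma$ on the projection with $(x',\sigma(x'))\in U$. Constant choices work locally, and a partition of unity joins them because the fibers are convex. Now set $g(x)=\int_{\sigma(x')}^{x_r}u(x',t)\,dt$.

We claim that $\partial_1\cdots\partial_r g=0$ on $U$ implies $g=\sum_{i\le r}g_i$, with $g_i$ smooth and $\partial_i g_i=0$. This is clear for $r=1$. For $r>1$, induction gives $\partial_r g=\sum_{i<r}u_i$ with $\partial_i u_i=0$. Solve $\partial_r g_i=u_i$ on the projection omitting coordinate $i$, which is open and convex. Then $g_r=g-\sum_{i<r}g_i$ satisfies $\partial_r g_r=0$, proving the claim.

Now take a maximal nonempty $S\in\mathcal S$ and apply $\prod_{i\in S}\partial_i$ to the assumed identity. Every other member of $\mathcal S$ misses an element of $S$, so $(\prod_{i\in S}\partial_i)g_S=0$ on $\Omega_S$. By the claim, $g_S$ is a sum of smooth functions on the sets $\Omega_{S\setminus\{i\}}$, $i\in S$.

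Add these functions to the corresponding $g_{S\setminus\{i\}}$ and delete $S$ from $\mathcal S$. The total is unchanged on $\Omega$. It is also unchanged at $y$, since $y_S\in\Omega_S$. Repeating this step leaves a single constant, which must be zero. ∎

*Proof of Theorem 1.* Sufficiency follows from (3) by adding a nonnegative multiple of $I$.

For necessity, identify a unit-diagonal symmetric matrix with its off-diagonal entries. Let $\Omega$ consist of the positive definite ones. Let $\mathcal S$ be the family of sets of pairs allowed by the budget. It is closed under subsets and contains all singletons. By (1), the functions $g_S=\mathbf 1^\top f_S\mathbf 1$ are nonnegative and satisfy

$$
\sum_{S\in\mathcal S}g_S(K_S)=\ell(K):=n(1+\gamma)+2\sum_{i<j}K_{ij}\qquad(K\in\Omega).
$$

In particular, they are bounded.

Fix $0<\kappa<1/2$ and let $\Omega'=\{K\in\Omega:K\succ\kappa I\}$, an open convex set. Changing each entry of a matrix in $\Omega'$ by at most $\kappa/n$ leaves it in $\Omega$. Convolve in every coordinate with a smooth even probability density supported on $[-\kappa/n,\kappa/n]$. This gives smooth nonnegative functions $\tilde g_S$ on $\Omega'_S$. Since $\ell$ is affine, they still sum to $\ell$ on $\Omega'$.

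Let $Y$ have unit diagonal and off-diagonal entries $-(1-2\kappa)/(m-1)$. We show that $Y_S\in\Omega'_S$ for each $S\in\mathcal S$.

A graph of chromatic number $j$ has at least $\binom j2$ edges. Hence the $q$ extra pairs can be properly colored with $h$ colors. Giving each of the $k$ column indices a new color shows that the graph $S$ is $m$-colorable.

As in Karger, Motwani, and Sudan (1998), assign to the colors $m$ unit vectors with pairwise inner products $-1/(m-1)$. Let $G$ be the resulting $n\times n$ Gram matrix. Then $(1-2\kappa)G+2\kappa I$ lies in $\Omega'$ and agrees with $Y$ on $S$.

Subtract the terms of $\ell$ from the functions indexed by singletons and by the empty set, and apply Lemma 1. We obtain

$$
0\le\sum_S\tilde g_S(Y_S)=\ell(Y)=n\left(1+\gamma-(1-2\kappa)\frac{n-1}{m-1}\right).
$$

Letting $\kappa\to0$ gives $\gamma\ge(n-m)/(m-1)$. ∎

### Proof of Theorem 2

Let $W$ be symmetric with zero diagonal and independent uniform entries $\pm1/\sqrt n$ above the diagonal. We use two published facts.

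- **(F1)** $\Pr(\|W\|>3)\le e^{-c_0n}$ for large $n$ and an absolute $c_0>0$. This follows from $\|W\|\to2$ in probability (Füredi and Komlós 1981) and concentration of the extreme eigenvalues (Alon, Krivelevich, and Vu 2002).
- **(F2)** For a fixed matrix $T$ and a vector $\sigma$ of independent uniform signs, $\Pr\big(\big|\|T\sigma\|-\|T\|_F\big|>t\big)\le2\exp(-c_1t^2/\|T\|^2)$, with an absolute $c_1>0$ (Rudelson and Vershynin 2013, Theorem 2.1).

**Lemma 2** *For every $0<\epsilon\le1/2$ there is $0<\delta\le\epsilon$ such that the following holds, except with probability exponentially small in $n$. We have $\|W\|\le3$, and for every $H\subseteq[n]$ with $|H|\le\delta n$ and $L=[n]\setminus H$:*

1. *$\|W_{HH}\|\le\epsilon$;*
2. *all singular values of $W_{LH}$ lie in $[1-\epsilon,1+\epsilon]$;*
3. *$\|W_{LL}\mathbf y\|\le(1+\epsilon)\|\mathbf y\|$ for all $\mathbf y\in\operatorname{range}(W_{LH})$.*

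*Proof.* Fix a unit vector $\mathbf u$ and an index set $Z$. The map from the signs of $W$ to $(W\mathbf u)_Z$ is linear. Its norm is at most $\sqrt{2/n}$, since $\|W\mathbf u\|\le\|W\|_F$. Its squared Frobenius norm is $\mu^2=\mathrm E\|(W\mathbf u)_Z\|^2\le|Z|/n$, with equality when $\mathbf u_Z=0$. By (F2),

$$
\Pr\big(\big|\|(W\mathbf u)_Z\|-\mu\big|>t\big)\le2e^{-c_1t^2n/2}. \tag{5}
$$

Take $t=\epsilon/5$ and $\delta\le t^2$. For each $H$, apply (5) on a $t$-net of the unit sphere of $\mathbb R^H$, once with $Z=H$ and once with $Z=L$. Next condition on $W_{LH}$, which is independent of $W_{LL}$. Apply (5) with $Z=L$ on a $t$-net of the unit sphere of $\operatorname{range}(W_{LH})\subseteq\mathbb R^L$.

Each net can be chosen with at most $(3/t)^{\delta n}$ points, and there are at most $(e/\delta)^{\delta n}$ sets $H$. For small enough $\delta$, the total failure probability is exponentially small. On the event $\|W\|\le3$, passing from a net to its sphere costs at most $3t$. The three claims follow from $\sqrt\delta+4t\le\epsilon$ and (F1). ∎

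The main step is the following certificate. For a PSD estimator on $\mathcal K_n^\tau$, write $F(W)=\mathrm E_{I+\tau W}[\xi]$.

**Lemma 3** *Fix $\eta>0$. There is $c'_\eta>0$ and, for all large $n$, a set $\mathcal G\subseteq\mathcal D_n$ omitting an exponentially small fraction of $\mathcal D_n$, with the following property. For $0\le s\le1/2$, define*

$$
\phi_s(W)=s^2I-sW+(1-s^2)(W^2-I),
$$

$$
\Phi(W)=\phi_s(W)+\eta I+n^4\,\mathbb 1\{W\notin\mathcal G\}\,I .
$$

*Then every PSD estimator reading at most $c'_\eta n^2$ entries satisfies*

$$
\sum_{W\in\mathcal D_n}\operatorname{tr}\big(\Phi(W)F(W)\big)\ge0 .
$$

*Proof.* We choose $\epsilon$ in terms of $\eta$ at the end. Take $\delta$ from Lemma 2, let $\mathcal G$ be the set of sign matrices satisfying its conclusions, and put $c'_\eta=\delta^2/2$.

A *cell* of $S$ is a nonempty set of the form $\{W\in\mathcal D_n:W_S=w\}$. In (1), $f_S$ is PSD and constant on each cell of $S$. It therefore suffices to prove that $\Phi$ has a PSD average on every cell with $|S|\le\delta^2n^2/2$.

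*Step 1: heavily queried indices.* Let $H$ contain the indices belonging to more than $\delta n$ pairs of $S$, and let $L$ be its complement. Then $|H|\le\delta n$. Enlarge $S$ by all pairs meeting $H$. Each old cell is a disjoint union of new cells, so it suffices to treat a new cell $\mathcal C$. Every index in $L$ now belongs to at most $2\delta n$ pairs of $S$.

Write $\mathrm E_{\mathcal C}$ for the uniform average on $\mathcal C$, and let $\rho$ be the fraction of $\mathcal C$ outside $\mathcal G$. On $\mathcal D_n$ we have $\phi_s(W)\succeq-3I$. If $\rho\ge n^{-3}$, then $\mathrm E_{\mathcal C}\Phi\succeq(n-3)I\succeq0$. We may thus assume $\rho<n^{-3}$.

*Step 2: unread entries.* Write $W=A+B$, where $A$ contains the entries in $S$. Then $A$ is constant on $\mathcal C$, and $B$ is supported on $L\times L$.

Fix a pair outside $S$. Flipping its sign changes $\|W\|$ by at most $2/\sqrt n\le1$. Hence the members of $\mathcal C$ whose flip also lies in $\mathcal C$ form a flip-invariant set containing $\mathcal C\cap\mathcal G$. Any function that is odd under the flip sums to zero on this set. It follows that

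$$
|\mathrm E_{\mathcal C}B_{ij}|\le\rho/\sqrt n,\qquad |\mathrm E_{\mathcal C}B_{il}B_{lj}|\le\rho/n\quad(i\ne j).
$$

Let $\Delta$ be diagonal, with $n\Delta_{ii}$ equal to the number of pairs outside $S$ that contain $i$. Then

$$
\|\mathrm E_{\mathcal C}B\|\le\rho\sqrt n,\qquad\|\mathrm E_{\mathcal C}B^2-\Delta\|\le\rho n. \tag{6}
$$

In particular, $\|A\|\le5$. We have $\Delta_{ii}=0$ on $H$ and, for large $n$, $1-3\delta\le\Delta_{ii}\le1$ on $L$.

Write $X\approx Y$ if, for large $n$, $\|X-Y\|$ is at most an absolute constant times $\sqrt\epsilon$, uniformly over cells. Let $I_H$ be the coordinate projection onto $H$. By (6),

$$
\mathrm E_{\mathcal C}W\approx A,\qquad \mathrm E_{\mathcal C}W^2-I\approx A^2-I_H. \tag{7}
$$

*Step 3: the observed matrix.* The cell meets $\mathcal G$, and the blocks $W_{HH}=A_{HH}$ and $W_{LH}=A_{LH}$ are constant on it. Thus $\|A_{HH}\|\le\epsilon$. Also $\|A_{LH}-U\|\le\epsilon$, where $U$ is the polar factor of $A_{LH}$ and has orthonormal columns.

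Let $\mathbf y$ be a unit vector in $\operatorname{range}(U)$. By (6) and the third part of Lemma 2,

$$
\|A_{LL}\mathbf y\|^2+1-3\delta-o(1)\le\mathrm E_{\mathcal C}\|W_{LL}\mathbf y\|^2\le(1+\epsilon)^2+16\rho .
$$

Hence $\|A_{LL}\mathbf y\|^2\le7\epsilon$ for large $n$.

Decompose $\mathbb R^n$ into $\mathbb R^H$, the range of $U$, and the orthogonal complement of that range in $\mathbb R^L$. Use the columns of $U$ as the basis of the second summand. Let $M$ be the compression of $A_{LL}$ to the third summand. The preceding bounds and (7) give

$$
\mathrm E_{\mathcal C}W\approx A\approx\begin{pmatrix}0&I&0\\ I&0&0\\0&0&M\end{pmatrix},\qquad
\mathrm E_{\mathcal C}W^2-I\approx\begin{pmatrix}0&0&0\\0&I&0\\0&0&M^2\end{pmatrix}.
$$

If $H$ is empty, the first two summands are absent.

*Step 4: positivity.* Substituting into $\phi_s$ yields

$$
\mathrm E_{\mathcal C}\phi_s(W)\approx
\begin{pmatrix}s^2I&-sI&0\\-sI&I&0\\0&0&(sI-M/2)^2+(3/4-s^2)M^2\end{pmatrix}.
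$$

The matrix on the right is PSD. Choosing $\epsilon$ so that the approximation error is at most $\eta$ gives $\mathrm E_{\mathcal C}\Phi\succeq0$. ∎

*Proof of Theorem 2.* Let $W$ now be uniform on $\mathcal D_n$, and put $K=I+\tau W$. For symmetric matrix-valued functions of $W$, define $\langle X,Y\rangle_n=\frac1n\mathrm E_W\operatorname{tr}(XY)$.

We have $\operatorname{tr}W=0$ and $\operatorname{tr}W^2=n-1$. The symmetry $W\mapsto-W$ gives $\mathrm E_W\operatorname{tr}W^3=0$. Counting closed walks gives $\mathrm E_W\operatorname{tr}W^4=(2+o(1))n$, since conditioning on $\mathcal D_n$ has an exponentially small effect by (F1).

Therefore $I$, $W$ and $W^2-I$ are asymptotically orthonormal. In this system, $K$ and $\phi_s$ have coordinates

$$
\mathbf t=(1,\tau,0),\qquad\mathbf u_s=(s^2,-s,1-s^2).
$$

The last term of $\Phi$ has norm $o(1)$ in this inner product. Lemma 3 thus implies

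$$
\langle\Phi,F-K\rangle_n\ge-\langle\Phi,K\rangle_n=-\mathbf u_s^\top\mathbf t-\eta-o(1). \tag{8}
$$

*(a)* Take $s=\tau/2$, $\eta=\tau^2/40$ and $c_\tau=c'_\eta$. For large $n$, the right side of (8) is at least $\tau^2/5$, and $\mathrm E_W\|\Phi\|\le17$. Duality of the spectral and nuclear norms gives

$$
\max_W\|F(W)-K\|_*\ge\tau^2n/85 .
$$

The one-column estimator with $\alpha=\beta=1/2$ has bias $\tau^2W^2/4$, whose nuclear norm is $\tau^2(n-1)/4$.

*(b)* Let $\mathcal P\subset\mathbb R^3$ be the image of the $2\times2$ PSD cone under the linear bijection

$$
X\mapsto(X_{11}+X_{22},\,2X_{12},\,X_{22}).
$$

Its boundary consists of the points $(a^2+b^2,2ab,b^2)$. These are the coordinates of $(aI+bW)^2$, which is the mean of a one-column estimator.

The point $\mathbf t$ is outside $\mathcal P$, so its projection $\mathbf p$ onto $\mathcal P$ lies on the boundary. Put $\mathbf v=\mathbf p-\mathbf t=(v_0,v_1,v_2)$. Then (4) equals $\|\mathbf v\|^2>0$, and a one-column estimator attains it in the limit.

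For the lower bound, the projection conditions state that $\mathbf v^\top\mathbf x\ge0$ on $\mathcal P$ and $\mathbf v^\top\mathbf p=0$. The first condition means that

$$
\begin{pmatrix}v_0&v_1\\v_1&v_0+v_2\end{pmatrix}\succeq0 .
$$

We have $\mathbf p\ne0$, because $(1,0,0)\in\mathcal P$ is closer to $\mathbf t$ than the origin is. The second condition therefore forces this matrix to have rank one. Write it as $(x,-y)^\top(x,-y)$.

Since $x^2-\tau xy=\mathbf v^\top\mathbf t=-\|\mathbf v\|^2<0$, we have $y\ne0$ and $s:=x/y\in(0,\tau)$. Thus $\mathbf v=y^2\mathbf u_s$, and $-\mathbf u_s^\top\mathbf t=\|\mathbf u_s\|\|\mathbf v\|$.

For any fixed $\eta$, eventually $q_n\le c'_\eta n^2$. By (8) and the Cauchy–Schwarz inequality, uniformly over estimators,

$$
\langle F-K,F-K\rangle_n^{1/2}\ge\frac{\|\mathbf u_s\|\|\mathbf v\|-\eta-o(1)}{\|\mathbf u_s\|+\eta+o(1)} .
$$

Let $n\to\infty$ and then $\eta\to0$. ∎

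### Proof of Corollary 1

Stop the estimator and return zero whenever it is about to exceed $c_\tau n^2$ queries. By Theorem 2(a), the resulting estimator $\xi'$ has nuclear-norm bias at least $\tau^2n/100$ at some $K$. Since $\xi-\xi'\succeq0$, the triangle inequality gives

$$
\mathrm E_K\big[\operatorname{tr}\xi\;\mathbb 1\{|Q|>c_\tau n^2\}\big]=\|\mathrm E_K[\xi-\xi']\|_*\ge\tau^2n/200 .
$$

Multiplying by $c_\tau n^2$ proves the claim. ∎

### Proof of Theorem 3

*Lower bound.* Fix $\tau=1/8$ and let $N=Cm$ for a sufficiently large integer constant $C$. Taking $c\le1/C$ ensures $N\le n$ and $m=k+h$. For $W\in\mathcal D_N$, put

$$
K_0=I+\tau W,\qquad K_1=\tfrac12(K_0+\mathbf 1\mathbf 1^\top).
$$

We first show that $K_1$ is a Gaussian kernel matrix. Let

$$
u=\tau/\sqrt N,\qquad a=\log\frac{2}{\sqrt{1-u^2}},\qquad b=\sqrt N\operatorname{artanh}u .
$$

For $i\ne j$ we have $\log(K_1)_{ij}=-a+bW_{ij}$. Since $4b<0.51<\log2\le a$, the matrix $aI+bW$ is the Gram matrix of points $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^N$. They satisfy $\|\mathbf x_i-\mathbf x_j\|^2/2=a-bW_{ij}$, as required.

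Form $N$ groups, the $i$-th consisting of $r=\lfloor n/N\rfloor\ge n/(2N)$ copies of $\mathbf x_i$. Fill any remaining positions with further copies of $\mathbf x_1$. Let $K$ be the Gaussian kernel matrix of these $n$ points. Let $T\in\mathbb R^{n\times N}$ have the normalized indicator vectors of the groups as its columns. Then $T^\top T=I$ and $T^\top KT=rK_1$.

Let $J=I-\mathbf 1\mathbf 1^\top/N$. From the given estimator $\xi$ of $K$, construct

$$
\xi_0=\frac2r\,JT^\top\xi TJ .
$$

Each entry of $K$ is determined by at most one entry of $K_0$, and each column by one column of $K_0$. Thus $\xi_0$ is a PSD estimator on $\mathcal K_N^\tau$. As $q<\binom{h+1}2\le hN$, it reads at most $kN+q\le mN=N^2/C$ entries.

For large $C$, Theorem 2(a) gives a $W$ with $\|\mathrm E[\xi_0]-K_0\|_*\ge N/6400$. The matrix $JK_0J-K_0$ has rank at most $2$ and spectral norm at most $3/2$. Also $2JK_1J=JK_0J$. Increasing $C$ if necessary, we obtain

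$$
\frac2r\big\|JT^\top(\mathrm E_K[\xi]-K)TJ\big\|_*=\|\mathrm E[\xi_0]-JK_0J\|_*\ge\frac N{6400}-3\ge\frac N{10^4}.
$$

Every $N\times N$ matrix $X$ satisfies $\|X\|_{(p)}\ge N^{1/p-1}\|X\|_*$, and $\|TJ\|\le1$. Hence

$$
\|\mathrm E_K[\xi]-K\|_{(p)}\ge\frac{rN^{1/p}}{2\cdot10^4}\ge\frac{n\,m^{1/p-1}}{4\cdot10^4\,C}.
$$

*Upper bounds.* The bound for Algorithm 1 follows from (3). For Nyström approximation we use the expected-residual argument of Chen et al. (2022), with uniform pivots.

Let $R_0=K$. On drawing index $i$ at step $t$, set

$$
R_t=R_{t-1}-\frac{R_{t-1}\mathbf e_i\mathbf e_i^\top R_{t-1}}{(R_{t-1})_{ii}} .
$$

If the denominator is zero, the corresponding column is zero and we make no change. The Nyström approximation is $K-R_k$, and $0\preceq R_t\preceq K$ for all $t$.

Let $M_t=\mathrm E[R_t]$. Using $(R_{t-1})_{ii}\le1$ and $\mathrm E[R_{t-1}^2]\succeq M_{t-1}^2$, we get

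$$
0\preceq M_t\preceq M_{t-1}-M_{t-1}^2/n .
$$

For $x\ge0$ we have $x-x^2/n\le x/(1+x/n)$, and the right side is increasing. Starting from $\|M_0\|\le n$, induction gives $\|M_k\|\le n/(k+1)$. Together with $\operatorname{tr}M_k\le n$, this yields

$$
\|M_k\|_{(p)}\le(\operatorname{tr}M_k)^{1/p}\|M_k\|^{1-1/p}\le n(k+1)^{1/p-1}.\qquad∎
$$
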